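\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Ts}{\Theta^{\star}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Spectral inconsistency of log-det sparse covariance estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the standard convex estimator of a sparse covariance matrix, which combines a Frobenius fit, an $\ell_1$ penalty, and a $\log\det$ barrier or a semidefinite constraint. Its optimal guarantees in the spectral norm assume a lower bound on the smallest eigenvalue, under which plain thresholding is already positive definite. We prove that without this assumption the estimator is, in the worst case, no better than the sample covariance. Given $N$ Gaussian samples in dimension $n$, with $O(1)$ nonzeros per row, its error can be of order $\sqrt{n/N}$, whereas thresholding achieves $\sqrt{\log n/N}$. It is inconsistent when $n=N^{\alpha}$ with $1<\alpha\le2$. Both statements hold simultaneously for all values of the two tuning parameters, so no adaptive tuning rule removes the loss. We also determine the eigenvalue scale at which the failure begins, and give a positive definite sparse estimator that attains the optimal spectral and Frobenius rates with no eigenvalue assumption.
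\end{abstract}

\section{Introduction}
Entrywise thresholding estimates a sparse covariance matrix from very few samples \cite{BL,EK}. Suppose that $\Sigma\in\mathbb R^{n\times n}$ has bounded norm and at most $s$ nonzeros per row, and let $\widehat\Sigma=N^{-1}\sum_jx_jx_j^T$ be computed from $N$ independent samples of $\mathcal N(0,\Sigma)$. Thresholding $\widehat\Sigma$ gives spectral error $O(s\sqrt{\log n/N})$ and Frobenius error $O(\sqrt{ns\log n/N})$. These rates are minimax in the usual high-dimensional regime \cite{CZ}.

The thresholded matrix may be indefinite, which rules it out for tasks such as portfolio selection. The standard remedy is to solve, with $S=\widehat\Sigma$,
\begin{equation}\label{eq:P}
\Ts(S;\lambda,\rho)=\argmin_{\Theta\succeq0}\Big\{\tfrac12\|\Theta-S\|_F^2+\lambda\|\Theta\|_1-\rho\log\det\Theta\Big\}.
\end{equation}
Rothman \cite{R} introduced the case $\rho>0$. Xue, Ma and Zou \cite{XMZ} introduced the constrained case $\rho=0$, in which the last term is omitted. Kyrillidis, Karimi Mahabadi, Tran-Dinh and Cevher \cite{KMTC} gave an inexact proximal Newton solver for \eqref{eq:P}, and asked how to select $\lambda$ and $\rho$ adaptively.

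The statistical theory of \eqref{eq:P} has a gap. The optimal Frobenius rate holds without a lower bound on $\lambda_{\min}(\Sigma)$ \cite{XMZ}. The spectral guarantees for \eqref{eq:P} and its variants \cite{R,LWZ} require such a bound. As Xue, Ma and Zou point out, this assumption makes the thresholded matrix positive definite with high probability. It therefore excludes the situation for which \eqref{eq:P} was designed.

We show that the assumption cannot be dropped. Our contributions are the following.
\begin{itemize}
\item[$(i)$] For $\lambda$ above the noise level, the worst-case spectral error of \eqref{eq:P} with the best $\rho$ has order $\lambda\sqrt{ns}$, as long as this is at most one. In the worst case, the trivial bound by the Frobenius error is thus sharp. For moderate $s$, the error jumps from $s\lambda$ to $\lambda\sqrt{ns}$ when $\lambda_{\min}(\Sigma)$ falls from $2s\lambda$ to a smaller constant multiple of $s\lambda$ (Theorem \ref{th:main}).
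\item[$(ii)$] For Gaussian data and $s=O(1)$, even an oracle that knows $\Sigma$ and picks the best $\lambda,\rho\ge0$ cannot beat the rate $\sqrt{n/N}$ when $n\log^2n\le N$. The oracle is inconsistent when $n=N^\alpha$, $1<\alpha\le2$ (Theorem \ref{th:gauss}). For worst-case spectral accuracy, this answers the tuning question of \cite{KMTC} in the negative.
\item[$(iii)$] A different convex program, followed by sparsification, gives an estimator that is positive definite, sparse, and rate-optimal in both norms (Theorem \ref{th:fix}).
\end{itemize}

It is known that thresholding can destroy positivity \cite{GR,DP}. Our results concern the cost of restoring it through \eqref{eq:P}. The closest negative result we know is due to Soloff, Guntuboyina and Jordan \cite{SGJ}, who prove spectral suboptimality of a different estimator, the Gaussian maximum likelihood estimator under sign constraints on the precision matrix.

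\section{Preliminaries}
\textbf{Notation:} We write $\|\cdot\|$ for the spectral or Euclidean norm, and $\|\cdot\|_{\max}$ for the largest modulus of an entry. The letters $c,C$ denote positive absolute constants that may change from line to line. We set $\|\Theta\|_1=\sum_{i\ne j}|\Theta_{ij}|+\zeta\operatorname{tr}\Theta$ with a fixed $\zeta\in\{0,1\}$. This covers both the penalized diagonal of \cite{KMTC} and the unpenalized diagonal of \cite{R,XMZ}. The input $S$ is any symmetric matrix, and throughout
\[
E=S-\Sigma,\qquad D=\Ts-\Sigma,\qquad \err=\|D\|.
\]
We use twice the following fact. If $M\succeq0$ and $\Xi\succeq I$, then the ordered eigenvalues of $\Xi M\Xi$ dominate those of $M$. Indeed, $\Xi M\Xi$ has the spectrum of $M^{1/2}\Xi^2M^{1/2}\succeq M$.

\begin{definition}
The class $\mathcal U(n,s)$ consists of the $n\times n$ matrices $0\prec\Sigma\preceq I$ with at most $s$ nonzeros per row. The subclass $\mathcal C(n,s)$ consists of those whose diagonal entries all equal $1/4$.
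\end{definition}

\begin{definition}
Matrices $\Theta,\Lambda\succeq0$ form a \emph{$\rho$-pair} if $\Theta\Lambda=\rho I$. A \emph{sign matrix} of $\Theta$ is a symmetric $Z$ with $\|Z\|_{\max}\le1$, $Z_{ii}=\zeta$, and $Z_{ij}=\sign\Theta_{ij}$ whenever $i\ne j$ and $\Theta_{ij}\ne0$.
\end{definition}

\noindent\textbf{Problem reformulation:} Problem \eqref{eq:P} is strongly convex. Its unique solution is characterized by
\begin{equation}\label{eq:kkt}
\Ts=S-\lambda Z+\Lambda,\qquad (\Ts,\Lambda)\text{ a $\rho$-pair},\qquad Z\text{ a sign matrix of }\Ts .
\end{equation}
We locate $\Ts$ by building approximate solutions of \eqref{eq:kkt}, in the spirit of the primal-dual witness method \cite{RWRY}.

\begin{lemma}\label{lem:basic}
(a) If $(\Theta^\circ,\Lambda^\circ)$ is a $\rho$-pair and $Z^\circ$ is a sign matrix of $\Theta^\circ$, then
\[
\|\Ts-\Theta^\circ\|_F\le\|S-\lambda Z^\circ+\Lambda^\circ-\Theta^\circ\|_F .
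\]
(b) Partition the indices into blocks. If $\lambda>0$ and $|S_{ij}|\le\lambda$ for all $i,j$ in different blocks, then $\Ts$ is the direct sum of the solutions for the diagonal blocks of $S$.
\end{lemma}
\begin{proof}
(a) Let $R$ be the residual on the right, and let $\Delta=\Ts-\Theta^\circ$. Then $\Delta=R+(\Lambda-\Lambda^\circ)-\lambda(Z-Z^\circ)$. In a $\rho$-pair, $-\Lambda$ is a subgradient at $\Theta$ of $-\rho\log\det$, or of the indicator of the cone if $\rho=0$. Monotonicity of subgradients gives $\ip{\Delta}{\Lambda-\Lambda^\circ}\le0\le\ip{\Delta}{Z-Z^\circ}$. Hence $\|\Delta\|_F^2\le\ip{\Delta}{R}$.

(b) Combine the solutions of \eqref{eq:kkt} for the blocks, and put $Z_{ij}=S_{ij}/\lambda$ between blocks.
\end{proof}

\section{The lower bound in a nutshell}
We first record the upper bounds. For $\rho=0$ they are known \cite{XMZ,LWZ}.

\begin{proposition}\label{prop:up}
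Let $\Sigma\in\mathcal U(n,s)$ and $\|E\|_{\max}\le\lambda$. Then $\err\le\|D\|_F\le2\lambda\sqrt{ns}+\sqrt{n\rho}$. If moreover $\rho=0$ and $\lambda_{\min}(\Sigma)\ge2s\lambda$, then $\err\le2s\lambda$.
\end{proposition}
\begin{proof}
By \eqref{eq:kkt}, $\|D\|_F^2=\ip{D}{E-\lambda Z}+\ip{D}{\Lambda}$. Positions outside the support of $\Sigma$ contribute nonpositively to the first term, which is therefore at most $2\lambda\sqrt{ns}\|D\|_F$. The second term is $n\rho-\ip{\Sigma}{\Lambda}\le n\rho$. This gives the first claim. For the second, soft thresholding of $S$ is supported within the support of $\Sigma$, with entrywise error at most $2\lambda$. It lies within $2s\lambda$ of $\Sigma$, so it is positive semidefinite and solves \eqref{eq:P}.
\end{proof}

Our main theorem is deterministic. It applies even to the noiseless input $S=\Sigma$.

\begin{theorem}[One matrix for all parameters]\label{th:main}
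There is an absolute constant $s_0$ with the following property. Let $n\ge2$, $s_0\le s\le n/\log^2n$ and $\lambda_0>0$. There exists $\Sigma\in\mathcal C(n,s)$ such that
\[
\|\Ts(S;\lambda,\rho)-\Sigma\|\ \ge\ c\min\{1,\lambda_0\sqrt{ns}\}
\]
for all $\lambda\ge\lambda_0$, all $\rho\ge0$, and all $S$ with $\|S-\Sigma\|_{\max}\le\lambda/8$. At most $C\min\{1/\lambda_0,\sqrt{ns}\}$ eigenvalues of $\Sigma$ are smaller than $c$. If $s\le\min\{n^{1/3},\lambda_0^{-1/2}\}$, then also $\lambda_{\min}(\Sigma)\ge cs\lambda_0$.
\end{theorem}

The bound carries over to the constraint $\Theta\succeq\epsilon_0I$ of \cite{XMZ}, for any prescribed $\epsilon_0$, by adding $\epsilon_0I$ to $\Sigma$.

The proof uses two constructions. In the first, the \emph{lever}, positivity of $\Sigma$ depends on many entries that lie below the threshold. Deleting them creates one negative eigenvalue with a nearly flat eigenvector. The criterion \eqref{eq:P} repairs this by filling a dense block on about $\sqrt{ns}$ coordinates, where the eigenvector is larger by a constant factor.

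This argument needs $\rho$ to be small. For larger $\rho$ we use a \emph{butterfly}, a sparse matrix that encodes a fast Fourier transform. The barrier spreads a dense Fourier block into the solution. The signs of this block are unbalanced, so the $\ell_1$ penalty exerts a force of large spectral norm. A direct sum over dyadic values of $\lambda$ completes the proof.

\section{Small $\rho$ in \eqref{eq:P}: the lever}
We fix the constant $K=10^{10}$, which separates the two regimes.

\begin{lemma}\label{lem:lever}
There are absolute constants $q_0,c_0>0$ with the following property. For integers $q_0\le q\le k$ and $0<\beta\le c_0/k$, there is $\Sigma\in\mathcal C(p,q+6)$, with $p\le514k^2/q$, whose smallest eigenvalue is at least $\beta q/32$ and whose other eigenvalues are at least $c$. Whenever
\[
\beta\le\lambda\le2\beta,\qquad0\le\rho\le K\beta^2k,\qquad\|E\|_{\max}\le\lambda/8,
\]
we have $\err\ge2\beta k/3$, and $\Ts$ has at least $k^2/2$ nonzero entries at positions where $\Sigma$ vanishes.
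\end{lemma}

\begin{proof}
\emph{Construction.} Put $b=q\lceil512k^2/q^2\rceil$, so that $512k^2\le bq\le513k^2$ and $b\ge512k$. Split $p=k+b$ indices into a set $A$ of size $k$ and a set $B$ of size $b$. Let $w$ equal $1$ on $A$ and $1/8$ on $B$, and let $W=\diag(w)$.

For every large $p$ there is a $4$-regular graph on $p$ vertices whose Laplacian $\mathcal L$ has second smallest eigenvalue at least $1/2$ \cite{F}. Let $\mathcal L_A,\mathcal L_B$ be the Laplacians of cycles on $A$ and on $B$. Set
\[
H=\tfrac1{2048}W^{-1}\mathcal LW^{-1}+\alpha_A\mathcal L_A+\alpha_B\mathcal L_B .
\]
The first term has norm at most $1/4$, and its diagonal equals $1/512$ on $A$ and $1/8$ on $B$. Choose $\alpha_A,\alpha_B\ge0$ so that the diagonal of $H$ equals $1/4+\beta k$ on $A$ and $1/4-\beta/4$ on $B$. Then $Hw=0$, and $H\succeq\gamma I$ on $w^\perp$, where $\gamma=1/4096$. Also $\|H\|\le3/4+2\beta k$, and $H$ has at most seven nonzeros per row. We take $c_0=\gamma/16$.

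Let $I_A$ and $J_A$ be the identity and the all-ones matrix on $A$, padded with zeros. Partition $B$ into groups of size $q$, and let $J_{\rm gr}$ have an all-ones block on each group. Define
\[
\Sigma=H+V,\qquad V=-\beta kI_A+\tfrac\beta4J_{\rm gr}.
\]
Since $\|V\|\le\beta k$, the matrix $\Sigma$ has the required norm, diagonal and sparsity.

\emph{Positivity.} We have $\|w\|^2=k+b/64\le b/32$, and
\[
w^TVw=\frac{\beta qb}{256}-\beta k^2\ge\frac{\beta qb}{512},\qquad
\|Vw\|^2=\beta^2k^3+\frac{\beta^2q^2b}{1024}\le\frac{\beta^2kqb}{256}.
\]
Write $x=aw+y$ with $y\perp w$. We bound the cross term using $2|a|\|Vw\|\|y\|\le\frac4\gamma a^2\|Vw\|^2+\frac\gamma4\|y\|^2$. Since $\beta k\le\gamma/16$, this gives
\[
x^T\Sigma x\ge\frac{\beta qb}{1024}a^2+\frac\gamma2\|y\|^2\ge\frac{\beta q}{32}\|aw\|^2+\frac\gamma2\|y\|^2 .
\]
Both eigenvalue claims follow.

\emph{An approximate solution.} Let $\Theta_0=H-\beta(kI_A-J_A)$. Then $\Theta_0w=0$, and $\Theta_0\succeq\frac\gamma2I$ on $w^\perp$. Put
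\[
t=\beta+\lambda,\qquad\theta=\frac{\rho}{t\|w\|^2},\qquad\Theta^\circ=\Theta_0+\theta I,\qquad\Lambda^\circ=tww^T+R.
\]
Here $Rw=0$, and on $w^\perp$ the matrix $R$ is $\rho$ times the inverse of $\Theta^\circ$. Thus $(\Theta^\circ,\Lambda^\circ)$ is a $\rho$-pair, also when $\rho=0$. From $t\|w\|^2\ge\beta k$ we get $\theta\le K\beta$. Moreover $\|R\|\le2\rho/\gamma\le2K\beta/\gamma$.

The residual in Lemma \ref{lem:basic}(a) is $(M-\lambda Z^\circ)+(R-\theta I)$, where
\[
M=E+\tfrac\beta4J_{\rm gr}-\beta J_A+tww^T.
\]
On $A\times A$ we have $M_{ij}=E_{ij}+\lambda$. Elsewhere $|M_{ij}|\le\lambda/8+\lambda/4+\lambda/4<\lambda$. There are three kinds of positions.
\begin{itemize}
\item On the support of $H$, which contains the diagonal and has at most $7p$ positions, any admissible $Z^\circ_{ij}$ gives $|M_{ij}-\lambda Z^\circ_{ij}|\le5\beta$.
\item On the rest of $A\times A$, we have $\Theta^\circ_{ij}=\beta$ and $Z^\circ_{ij}=1$. Hence $|M_{ij}-\lambda Z^\circ_{ij}|=|E_{ij}|\le\beta/4$.
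\item At all other positions $\Theta^\circ_{ij}=0$, and we choose $Z^\circ_{ij}=M_{ij}/\lambda$.
\end{itemize}
Therefore, if $q_0$ is large enough,
\begin{equation}\label{eq:lever}
\|\Ts-\Theta^\circ\|_F\le\beta k/4+C\beta\sqrt p\le\beta k/3 .
\end{equation}
Let $u$ be the normalized indicator of $A$. Then $u^T(\Theta^\circ-\Sigma)u=\beta k+\theta$, so $\err\ge2\beta k/3$. Finally, $\Sigma$ vanishes at the positions of the second kind, and there are at least $k^2-7k$ of them. By \eqref{eq:lever}, $\Ts$ vanishes at no more than $k^2/9$ of these.
\end{proof}

\noindent\textbf{Nonconvex penalties:} The lever does not rely on the shrinkage bias of the $\ell_1$ norm. Replace $\lambda|x|$ off the diagonal by an even $\lambda$-Lipschitz penalty $h(x)$ that is nondecreasing on $[0,\infty)$, has $h'(0+)=\lambda$, and makes $h(x)+x^2/4$ convex. This includes SCAD and MCP with their customary shape parameters. Lemma \ref{lem:basic}(a) then holds with an extra factor $2$ and with subgradients of $h$ in place of $\lambda Z^\circ_{ij}$. The same proof, with $t=\beta+h'(\beta+)$, gives $\err\ge\beta k/3$.

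\section{Large $\rho$ in \eqref{eq:P}: the butterfly}
For $\rho>0$ define $\psi(x)=\frac12(\sqrt{x^2+4\rho}-x)$. This function is positive and decreasing, satisfies $\psi^2+x\psi=\rho$, and obeys $\psi(x)\le\rho/x$ for $x>0$. In particular, $(\Sigma+\psi(\Sigma),\psi(\Sigma))$ is a $\rho$-pair.

\subsection{Propagation along a path}
We need a tridiagonal matrix $T$ for which $\psi(T)$ has a sizable entry far from the diagonal. Indices run over $0,\dots,L$, and $Q=e_0e_0^T+e_Le_L^T$.

\begin{lemma}\label{lem:path}
Let $L\ge2$ and $0<\tau\le1/8$. There is a symmetric tridiagonal $T$ with
\[
T_{\ell\ell}=\tfrac14,\qquad\tfrac1{20}\le|T_{\ell,\ell+1}|\le\tfrac14,\qquad\tau I\preceq T\preceq I,\qquad T+Q\succeq\tfrac1{40}I,
\]
such that $X=\psi(T)$ has the following properties.
\begin{itemize}
\item[(a)] If $\tau^2\le\rho\le10^{-5L}$, then $X_{0L}\ge\sqrt\rho/100$.
\item[(b)] If $L=2m$ and $0<\rho\le1$, then $|X_{0j}|\ge10^{-7m}\rho$ for some $j\ge m$.
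\end{itemize}
\end{lemma}

\begin{proof}
Let $w_\ell=2^{-\ell}+2^{\ell-L}$, and define $\widetilde P$ by
\[
x^T\widetilde Px=\frac1{10}\sum_{\ell<L}w_\ell w_{\ell+1}\Big(\frac{x_\ell}{w_\ell}-\frac{x_{\ell+1}}{w_{\ell+1}}\Big)^2.
\]
The entries next to the diagonal are $-1/10$. The interior diagonal entries are $1/4$, and both end entries equal $w_1/(10w_0)\in[1/20,1/10]$. By Gershgorin's theorem, $\widetilde P+Q/5\succeq I/20$.

Choose $\Xi=\diag(\xi,1,\dots,1,\xi)$, with $\xi>0$ and $\xi^2\in[5/2,5]$, so that $P=\Xi\widetilde P\Xi$ has constant diagonal $1/4$. Then $P+Q\succeq\Xi(\widetilde P+Q/5)\Xi\succeq I/20$, and $0\preceq P\preceq I$. The matrix $T=(1-4\tau)P+\tau I$ has the four displayed properties.

(a) We have $\|w\|^2\le16/3$ and $w_\ell w_{\ell+1}\ge4\cdot2^{-L}$. For a unit vector $x\perp w$, the sequence $x_\ell/w_\ell$ changes sign and has an entry of modulus at least $1/\|w\|$. By Cauchy--Schwarz,
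\[
x^T\widetilde Px\ge\frac{4\cdot2^{-L}}{10}\cdot\frac3{16L}\ge\frac{4^{-L}}{20}.
\]
So $T$ has the eigenvalue $\tau$, with unit eigenvector $z\propto\Xi^{-1}w$, and all its other eigenvalues are at least $4^{-L}/40$. Also $z_0z_L\ge3/80$ and $\psi(\tau)\ge\psi(\sqrt\rho)\ge0.6\sqrt\rho$. Hence
\[
X_{0L}\ge\tfrac3{80}\cdot0.6\sqrt\rho-40\cdot4^L\rho\ge\sqrt\rho/100 .
\]

(b) If these entries were all tiny, a polynomial would approximate $\psi$ too well near its branch point. Define polynomials $\pi_0,\dots,\pi_L$ by $\pi_0=1$ and
\[
T_{j,j+1}\pi_{j+1}(z)=(z-\tfrac14)\pi_j(z)-T_{j,j-1}\pi_{j-1}(z),
\]
where the last term is absent for $j=0$. By induction, $\deg\pi_j=j$, $\pi_j(T)e_0=e_j$, and $|\pi_j(z)|\le100^j$ for complex $|z|\le3$. Set
\[
g=\sum_{j<m}X_{0j}\pi_j,\qquad f=g^2+zg-\rho,\qquad\eta=\|(g(T)-X)e_0\|=\Big(\sum_{j\ge m}X_{0j}^2\Big)^{1/2}.
\]
Since $X^2+TX=\rho I$, we have $f(T)=(g(T)+X+T)(g(T)-X)$. Since $\|X\|\le1$, the first factor has norm at most $100^m$. Thus $\|f(T)e_0\|\le100^m\eta$.

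The degree of $f$ is at most $L$, so its coefficients in the basis $(\pi_j)$ are the entries of $f(T)e_0$. It follows that $|f(z)|\le2\cdot10^{6m}\eta$ for $|z|\le3$. Now
\[
(2g(z)+z)^2=z^2+4\rho+4f(z).
\]
The circle $|z-2\mathrm i\sqrt\rho|=\sqrt\rho$ lies in $\{|z|\le3\}$, and on it $|z^2+4\rho|\ge3\rho$. If $8\cdot10^{6m}\eta<3\rho$, Rouch\'e's theorem shows that $(2g+z)^2$ has exactly one zero inside the circle, counted with multiplicity. This is impossible for a square. Therefore $\max_{j\ge m}|X_{0j}|\ge\eta/\sqrt{m+1}\ge10^{-7m}\rho$.
\end{proof}

\subsection{Lifting the path}
Fix a power of three $d=3^r\ge10^{30}$. We place the stages of a fast Fourier transform of radix $d$ on the edges of the path. This way of encoding a circuit in a sparse positive matrix is borrowed from the Feynman--Kitaev construction \cite{KSV}.

\begin{lemma}\label{lem:fly}
Let $k=d^m$ with $m\ge2$, and let $0<\beta\le1/(10k)$. For $L\in\{m,2m\}$ there is $\Sigma^{(L)}\in\mathcal C(2k(L+1),4d+1)$ with smallest eigenvalue at least $\beta\sqrt k$ and with at most $4k$ eigenvalues below $1/40$. For every $\rho\in[K\beta^2k,1]$, one of these two matrices has the property that
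\[
\beta\le\lambda\le2\beta\ \text{ and }\ \|E\|_{\max}\le\lambda/8\quad\Longrightarrow\quad\err\ge\beta k/3000 .
\]
\end{lemma}

\begin{proof}
\emph{Construction.} Let $F$ be the unitary matrix with entries $d^{-1/2}\exp(2\pi\mathrm i\,x\cdot y/3)$, for $x,y\in\mathbb F_3^r$. Write $\bar\ell=\min\{\ell,m\}$. Let $U_\ell$ be $F^{\otimes\bar\ell}\otimes I_d^{\otimes(m-\bar\ell)}$, viewed as a real orthogonal matrix of order $2k$ acting on real and imaginary parts.

For a symmetric matrix $Y$ indexed by $0,\dots,L$, let $Y^\sharp$ have blocks $Y_{\ell\ell'}U_\ell U_{\ell'}^T$. We call the $\ell$th group of $2k$ coordinates \emph{layer} $\ell$. The matrix $Y^\sharp$ is obtained from $Y\otimes I$ by a fixed orthogonal conjugation. Its $(\ell,\ell')$ block has at most $2d^{|\bar\ell-\bar\ell'|}$ nonzeros per row. Hence $Y^\sharp$ has at most $\nu^2k^2$ nonzeros, where we may take $\nu=5$ for $L=m$ by summing a geometric series, and $\nu=6m$ for $L=2m$ by counting all entries.

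Take $T$ from Lemma \ref{lem:path} with $\tau=\beta\sqrt k$, and put $\Sigma^{(L)}=T^\sharp$. The matrix $Q^\sharp$ is the coordinate projection onto layers $0$ and $L$. It has rank $4k$, and $T^\sharp+Q^\sharp\succeq I/40$. All structural claims follow.

Given $\rho$, use $\Sigma=\Sigma^{(L)}$ with $L=m$ if $\rho\le10^{-5m}$, and with $L=2m$ otherwise. In both cases there is $j\ge m$ such that
\begin{equation}\label{eq:corner}
|X_{0j}|\ge100\,\nu\beta\sqrt k .
\end{equation}
In the first case, Lemma \ref{lem:path}(a) gives $X_{0m}\ge\sqrt\rho/100\ge1000\beta\sqrt k$. In the second, Lemma \ref{lem:path}(b) gives $|X_{0j}|\ge10^{-12m}$, while $\beta\sqrt k\le k^{-1/2}\le10^{-15m}$.

\emph{The signs of the solution.} Apply Lemma \ref{lem:basic}(a) with $\Lambda^\circ=\psi(\Sigma)=X^\sharp$ and $\Theta^\circ=(T+X)^\sharp$. Choose $Z^\circ=E/\lambda$ at the positions where $\Theta^\circ$ vanishes. The residual is $E-\lambda Z^\circ$, so
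\begin{equation}\label{eq:close}
\|\Ts-\Theta^\circ\|_F\le\tfrac94\beta\nu k .
\end{equation}
Consider the $k\times k$ block between the real coordinates of layers $j$ and $0$. There $\Theta^\circ$ has entries
\[
X_{0j}\,k^{-1/2}\cos(2\pi\,x\cdot y/3),\qquad x,y\in\mathbb F_3^{rm}.
\]
Each has modulus at least $|X_{0j}|/(2\sqrt k)$. By \eqref{eq:corner} and \eqref{eq:close}, $Z$ agrees with the signs of these entries at all but $k^2/400$ positions. The cosine equals $1$ at a fraction $\frac13+\frac2{3k}$ of the positions and $-\frac12$ at the others.

Let $u$ and $v$ be the normalized indicators of the real coordinates of layers $0$ and $j$, and put $G=\lambda Z-E$. Then
\[
|v^TGu|\ge\lambda k\Big(\frac13-\frac4{3k}-\frac1{200}-\frac18\Big)\ge\frac{\lambda k}5 .
\]
We have $\Sigma u=u/4+T_{01}u'$, where $u'$ is the image of $u$ under $U_1$, placed in layer $1$. The Fourier transform of a constant vector has one nonzero entry, so $u'$ is a unit vector with $k/d$ nonzeros. As $\|G\|_{\max}\le9\lambda/8$, we get $|v^TGu'|\le\frac98\lambda k/\sqrt d$. Hence
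\begin{equation}\label{eq:force}
|v^TG\Sigma u|\ge\lambda k/25 .
\end{equation}

\emph{The multiplier cannot absorb this force.} We may assume $\err\le1/80$. By \eqref{eq:kkt}, $G=\Lambda-D$ and $\Lambda\Sigma=\rho I-\Lambda D$. Let $y=\Lambda v$. Since $v\perp u$,
\begin{equation}\label{eq:absorb}
|v^TG\Sigma u|=|y^TDu+v^TD\Sigma u|\le(\|y\|+1)\,\err .
\end{equation}
To bound $y$, note that $\Sigma y=\rho v-Dy$, and that
\[
\|Q^\sharp y\|\le\|Dv\|+\|Q^\sharp Gv\|\le\err+\tfrac94\lambda k\le\err+0.45 .
\]
From $\Sigma+Q^\sharp\succeq I/40$ we obtain $\|y\|\le40(1+\err\,\|y\|+\err+0.45)$, and so $\|y\|\le117$. Comparing \eqref{eq:force} with \eqref{eq:absorb} gives $\err\ge\lambda k/2950$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}
Let $s_0=\max\{q_0+6,4d+1\}$, and fix a power $k_*\ge\max\{q_0,d^2\}$ of $d$. Put $\delta=c_1\min\{1,\lambda_0\sqrt{ns}\}$, where $c_1\le c_0$ is a small constant. Consider the integers $j\ge0$, if any, for which $\beta_j:=2^j\lambda_0\le\delta/k_*$. For each of them, let $k_j$ be the largest power of $d$ not exceeding $\delta/\beta_j$, and let $q_j=\min\{s-6,k_j\}$. Then $k_j\ge k_*$ and $\delta/d<\beta_jk_j\le\delta$.

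For each such $j$, take the lever with parameters $(\beta_j,k_j,q_j)$ and both butterflies with parameters $(\beta_j,k_j)$. Since $k_j\le2^{-j}c_1\sqrt{ns}$ and $s\le n/\log^2n$, their total order is at most
\[
C\sum_j\Big(\frac{k_j^2}s+k_j\log k_j\Big)\le C\big(c_1^2n+c_1\sqrt{ns}\log n\big)\le n/2
\]
when $c_1$ is small. Let $\Sigma\in\mathcal C(n,s)$ be the direct sum of these blocks, the block $\frac18\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$, and $I/4$ on the remaining coordinates.

At most $\sum_j9k_j\le18\delta/\lambda_0$ eigenvalues of $\Sigma$ lie below $c$. If $s\le\min\{n^{1/3},\lambda_0^{-1/2}\}$, then $\delta\ge c_1\lambda_0s^2$. In that case both $\beta_jq_j\ge\min\{\lambda_0s/2,\delta/d\}$ and $\beta_j\sqrt{k_j}\ge\sqrt{\lambda_0\delta/d}$ are at least $cs\lambda_0$, and also $s\lambda_0\le1$. This proves the eigenvalue claims.

Now fix $\lambda,\rho,S$ as in the theorem. By Lemma \ref{lem:basic}(b), the problem splits into the blocks of $\Sigma$. We may assume $\err\le1/16$. In the $2\times2$ block we then have $\Ts_{11},\Ts_{12}\in(0,1)$. The identity $\Ts_{11}\Lambda_{12}+\Ts_{12}\Lambda_{22}=0$ gives $\Lambda_{12}\le0$. Thus
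\[
D_{12}=E_{12}-\lambda+\Lambda_{12}\le-\tfrac78\lambda,\qquad
\rho=\Ts_{11}\Lambda_{11}+\Ts_{12}\Lambda_{12}\le\Lambda_{11}\le\err+\tfrac98\lambda .
\]
Consequently $\err\ge7\lambda/8$ and $\rho\le1$. If $\lambda>\delta/k_*$, we are done. Otherwise $\lambda\in[\beta_j,2\beta_j]$ for one of our indices $j$. Lemma \ref{lem:lever} applies if $\rho\le K\beta_j^2k_j$, and Lemma \ref{lem:fly} applies if not. In either case $\err\ge\beta_jk_j/3000\ge c\delta$. \qed

\section{Application to sparse covariance estimation}
We return to $N$ independent samples from $\mathcal N(0,\Sigma)$, with $\log n\le N$. By Bernstein's inequality, with probability at least $1-1/n$,
\begin{equation}\label{eq:bern}
|\widehat\Sigma_{ij}-\Sigma_{ij}|\le C\sqrt{\Sigma_{ii}\Sigma_{jj}\log n/N}\qquad\text{for all }i,j .
\end{equation}
This and the other standard concentration bounds used below can be found in \cite{V}.

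\begin{corollary}\label{cor}
Let $s_0\le s\le n/\log^2n$ and $\lambda_0=C\sqrt{\log n/N}$, with $C$ large enough. There is $\Sigma\in\mathcal C(n,s)$ such that, with probability at least $1-1/n$,
\[
\inf_{\lambda\ge\lambda_0,\ \rho\ge0}\|\Ts(\widehat\Sigma;\lambda,\rho)-\Sigma\|\ge c\min\Big\{1,\sqrt{\frac{ns\log n}N}\Big\}.
\]
\end{corollary}
This follows from Theorem \ref{th:main} and \eqref{eq:bern}. By Proposition \ref{prop:up}, it is sharp when $ns\log n\le N$. Standardizing the data first does not help, because $4\Sigma$ is a correlation matrix and the sample correlations also obey a bound of the form \eqref{eq:bern}.

\subsection{Arbitrary tuning}
A data-driven rule may choose $\lambda$ below the noise level. The next theorem covers every choice.

\begin{theorem}[Failure of oracle tuning]\label{th:gauss}
Let $C\le n\le N^2$ and $1/\log n\le\varepsilon\le1$. There is $\Sigma\in\mathcal U(n,s_0)$ such that, with probability at least $0.9$,
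\[
\inf_{\lambda\ge0,\ \rho\ge0}\|\Ts(\widehat\Sigma;\lambda,\rho)-\Sigma\|\ \ge\ c\min\Big\{\varepsilon,\sqrt{\frac{n^{1-\varepsilon}}N}\Big\}.
\]
\end{theorem}

If $n\log^2n\le N$, the choice $\varepsilon=1/\log n$ gives $c\sqrt{n/N}$. This is sharp, since $\lambda=\rho=0$ returns $\widehat\Sigma$. If $n=\lfloor N^\alpha\rfloor$ with fixed $1<\alpha\le2$, the choice $\varepsilon=1-1/\alpha$ shows that the error stays bounded away from zero. The error of thresholding on the same matrices is $O(\sqrt{\log N/N})$.

\begin{proof}
Put $t=\sqrt{\varepsilon\log n}/10\ge1/10$, $\lambda_0=t/\sqrt N$ and $\kappa=c_2\varepsilon$, where $c_2$ is a small constant. Let $\Sigma'$ be given by Theorem \ref{th:main} in dimension $\lfloor n/2\rfloor$, with $s=s_0$ and with $\lambda_0/\kappa$ in place of $\lambda_0$. Set
\[
\Sigma=I_{\lceil n/2\rceil}\oplus\kappa\Sigma' .
\]
For $c_2$ small, \eqref{eq:bern} gives $|E_{ij}|\le\lambda_0/8$ whenever $i$ or $j$ belongs to the second summand. We work on this event.

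\emph{The range $\lambda\ge\lambda_0$.} The two summands decouple by Lemma \ref{lem:basic}(b). Since $\Ts(\kappa S;\kappa\lambda,\kappa^2\rho)=\kappa\Ts(S;\lambda,\rho)$, Theorem \ref{th:main} gives $\err\ge c\min\{\kappa,\lambda_0\sqrt n\}$. This suffices.

\emph{The noise that survives thresholding.} Choose disjoint index sets $\mathcal I,\mathcal J$ in the first summand, of sizes $a=\lfloor\min\{n,N\}/16\rfloor$ and $\lfloor n/4\rfloor$. Let $Y$ be the soft thresholding of $E_{\mathcal{IJ}}$ at level $\lambda_0$, and put $\mu=e^{-4t^2}=n^{-\varepsilon/25}$. We claim that, with probability at least $0.95$,
\begin{equation}\label{eq:noise}
\|E_{\mathcal{IJ}}\|_F\le C\sqrt{an/N},\qquad\|Y\|\le C\sqrt{n/N},\qquad\|Y\|_F^2\ge c\mu an/N .
\end{equation}
The first bound is Markov's inequality. For the others, condition on the $N\times a$ data matrix of the coordinates in $\mathcal I$. Its singular values lie in $[\sqrt N/2,2\sqrt N]$ except with probability $2e^{-N/32}$. The columns of $E_{\mathcal{IJ}}$ are then independent centered Gaussian vectors, with covariance between $I/(4N)$ and $4I/N$.

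For unit vectors $x,y$, the variable $x^TYy$ is an odd $1$-Lipschitz function of $E_{\mathcal{IJ}}$. Gaussian concentration and a union bound over $1/4$-nets give the second bound. If $\chi$ is standard normal, each entry of $Y$ has second moment at least $\mathbb P(|\chi|\ge2t+1)/(4N)\ge c\mu/N$. The variable $\|Y\|_F$ is $1$-Lipschitz in $E_{\mathcal{IJ}}$, so its variance is at most $4/N$. Chebyshev's inequality gives the third bound.

\emph{The range $\lambda\le\lambda_0$.} By Theorem \ref{th:main}, there is a constant $c_3\le1$ such that the number $r_0$ of eigenvalues of $\Sigma$ below $c_3\kappa$ satisfies
\[
r_0\le C\min\{\kappa/\lambda_0,\sqrt n\}\le C\sqrt a .
\]
We may assume $\err\le c_3\kappa/2$. Then $\Ts$ has at most $r_0$ eigenvalues below $c_3\kappa/2$. Since $\Ts\Lambda=\rho I$, the $(r_0+1)$st largest singular value of $\Lambda$ satisfies $\sigma_{r_0+1}(\Lambda)\le2\rho/(c_3\kappa)$. For an index $i$ in the second summand, Cauchy--Schwarz and \eqref{eq:kkt} give $\rho\le\Ts_{ii}\Lambda_{ii}\le\kappa(\err+2\lambda_0)$. Therefore the matrix
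\[
M=(E-\lambda Z)_{\mathcal{IJ}}=(D-\Lambda)_{\mathcal{IJ}}
\]
satisfies $\sigma_{r_0+1}(M)\le C(\err+\lambda_0)$.

Because $\lambda\le\lambda_0$, we have $Y_{ij}M_{ij}\ge Y_{ij}^2$ at every position. Splitting off the best rank-$r_0$ approximation of $M$ yields
\[
\|Y\|_F^2\le\ip YM\le\sqrt{r_0}\,\|Y\|\,\|M\|_F+\sqrt a\,\sigma_{r_0+1}(M)\,\|Y\|_F .
\]
By \eqref{eq:noise}, $\|M\|_F\le C(1+t)\sqrt{an/N}$. Since $a\ge\sqrt n/32$, the ratio of the first term on the right to $\|Y\|_F^2$ is at most
\[
C(1+t)\mu^{-1}a^{-1/4}\le C\sqrt{\log n}\;n^{1/25-1/8}\le1/2
\]
for large $n$. Hence $C(\err+\lambda_0)\ge\|Y\|_F/(2\sqrt a)\ge c\sqrt{\mu n/N}$. Finally, $\lambda_0/\sqrt{\mu n/N}\to0$ as $n\to\infty$, uniformly in $\varepsilon$. We conclude that $\err\ge c\sqrt{n^{1-\varepsilon}/N}$. None of the events used depends on $\lambda$ or $\rho$.
\end{proof}

\subsection{A variant with optimal rates}
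The loss comes from the criterion \eqref{eq:P} and is not forced by positivity. Adding a multiple of $I$ to the thresholded matrix preserves its spectral rate \cite{EK,CLRP}. That shift can be of order $s\lambda$, however, and the Frobenius guarantee in \cite{CLRP} needs a further assumption. The following procedure keeps both rates. It uses only $S$ and $\lambda$.

\begin{enumerate}
\item Let $S_\lambda$ be the entrywise soft thresholding of $S$ at level $\lambda$.
\item Find a symmetric $R$ that minimizes $\max_i\sum_j|R_{ij}|$ subject to $S_\lambda+R\succeq0$ and $\|R\|_{\max}\le2\lambda$. Let $\hat s$ be the least positive integer for which the optimal value is at most $\hat s\lambda$.
\item For $i<j$ put $v_{ij}=|R_{ij}|^{1/2}(e_i+\sign(R_{ij})e_j)$, and let $B=\sum v_{ij}v_{ij}^T$. Find weights $t_{ij}\ge0$, at most $9\hat sn$ of them nonzero, such that $\widetilde B=\sum t_{ij}v_{ij}v_{ij}^T$ satisfies $B\preceq\widetilde B\preceq(1+3/\sqrt{\hat s})B$.
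\item Return $\overline\Theta=S_\lambda+R+(\widetilde B-B)+\lambda I$.
\end{enumerate}

Step 2 is a semidefinite program. Step 3 is the case $\omega=9\hat s$ of the theorem of Batson, Spielman and Srivastava \cite{BSS}: for $\omega>1$, any sum $B$ of positive semidefinite rank-one matrices of order $n$ has a nonnegative reweighting $\widetilde B$ with at most $\lceil\omega n\rceil$ terms, computable in polynomial time, such that
\[
B\preceq\widetilde B\preceq\Big(\frac{\sqrt\omega+1}{\sqrt\omega-1}\Big)^2B .
\]

\begin{theorem}\label{th:fix}
Let $\Sigma\in\mathcal U(n,s)$, $\lambda>0$ and $\|S-\Sigma\|_{\max}\le\lambda$. Then $\overline\Theta\succeq\lambda I$, the matrix $\overline\Theta$ has at most $38ns$ nonzeros, and
\[
\|\overline\Theta-\Sigma\|\le14s\lambda,\qquad\|\overline\Theta-\Sigma\|_F\le14\lambda\sqrt{ns}.
\]
\end{theorem}
\begin{proof}
The matrix $\Sigma-S_\lambda$ is feasible in Step 2, with value at most $2s\lambda$. So $\hat s\le2s$. Both $\Sigma-S_\lambda$ and $R$ have entries bounded by $2\lambda$ and absolute row sums bounded by $2s\lambda$. Each therefore has spectral norm at most $2s\lambda$ and Frobenius norm at most $2\lambda\sqrt{ns}$.

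Row sums also give $\|B\|\le2\hat s\lambda$, so $0\preceq\widetilde B-B\preceq6\lambda\sqrt{2s}\,I$. Positivity and both error bounds follow. Off the diagonal we have $B=R$, so there $\overline\Theta$ equals $S_\lambda+\widetilde B$. This leaves at most $ns+18\hat sn+n\le38ns$ nonzeros.
\end{proof}

Table \ref{tbl} compares these guarantees with earlier work.

\begin{table}[ht]
\centering
\caption{Guarantees with no lower bound on $\lambda_{\min}(\Sigma)$, for $\lambda\asymp\sqrt{\log n/N}$ and $\lambda\sqrt{ns}\le1$. Constants are omitted. A dash means that we know of no guarantee.}\label{tbl}
\medskip
\begin{tabular}{lcccc}
\toprule
&Thresholding&Problem \eqref{eq:P}&Diagonal shift&Theorem \ref{th:fix}\\
&\cite{BL,CZ}&\cite{R,XMZ,KMTC}&\cite{EK,CLRP}&\\
\midrule
Positive semidefinite&no&yes&yes&yes\\
Number of nonzeros&$ns$&--&$ns$&$ns$\\
Frobenius error&$\lambda\sqrt{ns}$&$\lambda\sqrt{ns}$&$\lambda s\sqrt n$&$\lambda\sqrt{ns}$\\
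Spectral error&$\lambda s$&$\lambda\sqrt{ns}$ (sharp, this work)&$\lambda s$&$\lambda s$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}
Our lower bounds concern the exact minimizer of \eqref{eq:P}. They therefore apply to every solver that converges to it, and to every point of a regularization path in $(\lambda,\rho)$. They are worst-case statements with very large constants, including $s_0$, and do not contradict the good performance reported at moderate dimensions.

The matrix in Theorem \ref{th:gauss} has two variance levels. For equal variances, Corollary \ref{cor} treats only $\lambda\ge C\sqrt{\log n/N}$, and we leave smaller $\lambda$ open. It would also be useful to attain the guarantees of Theorem \ref{th:fix} without a semidefinite program.

\end{document}
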